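# Fairness Audit Under Partial Feedback by Simulation: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the cost of auditing a classifier for equalized odds when the labels of rejected individuals must be bought. Das, Sharma, Nanavati, Shiragur and Deshpande (2025) determine this cost in a blackbox model. Their main structured result is a smaller bound for well-separated mixtures of exponential families, obtained by combining truncated estimation with a maximum-a-posteriori (MAP) oracle.

We give a short proof of a stronger guarantee: under their structural assumption alone, a polynomial-time auditor succeeds at cost zero. It fits each class-conditional distribution to past approvals and runs the classifier on simulated individuals. We prove the fitting step from first principles, apart from the Carbery–Wright inequality, and need no warm start or local strong convexity argument. We also give short proofs of the blackbox upper and lower bounds.

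## 1 Introduction

A fairness audit compares the error rates of a classifier across groups. This is difficult when the classifier decides which outcomes are recorded. A bank, for example, learns whether an applicant repays only if it grants the loan. To learn about a rejected applicant it must lend anyway and risk a default.

Das et al. [DSN+25] model this expense and study two settings. With no distributional assumption, an audit to accuracy $\varepsilon$ costs on the order of $\varepsilon^{-2}$ labels. For separated exponential family mixtures, their theorem reduces the label cost to $\widetilde O(1)$ as a function of $\varepsilon$, while still buying about $\varepsilon^{-2}$ feature vectors. We treat the mixture theorem as their main result, and we reprove the blackbox results as well.

### 1.1 Our Contributions

- In the mixture model, we prove that a polynomial-time audit of cost zero exists, with no separation assumption (Theorem 3).
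- We give a short, complete analysis of the truncated estimator that this audit uses (Lemmas 1–3).
- In the blackbox model, we derive the upper bound from Hoeffding's inequality and Wald's identity (Theorem 1), and the lower bound from Cauchy–Schwarz (Theorem 2).

### 1.2 Important Remarks on Our Contributions

- **What becomes simpler.** The proof in [DSN+25] imports a parameter estimation theorem from [LWZ23]. It then estimates the mixture weights coarsely, builds a MAP oracle, bounds the oracle's error, and estimates the weights again. All the steps after the first can be dropped, because equalized odds does not depend on the mixture weights. We simplify the first step too, by capping the rejection sampler inside gradient descent.
- **What we cite.** Beyond textbook probability, we use only the Carbery–Wright inequality, a general fact about polynomials that also underlies [LWZ23]. No lemma of [DSN+25] and no theorem on truncated estimation is assumed. The proof of Theorem 3 is entirely in Appendix B.
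- **Which auditor we analyze.** The theorem in [DSN+25] is worded for their algorithm `Exp-Audit`. We prove its guarantee, under weaker hypotheses, for a simpler auditor with the same access to data and to the classifier. Some change is unavoidable, since `Exp-Audit` can fail under the printed separation constant. Proposition 4 shows this, and proves that doubling the separation repairs it.

### 1.3 Related work

**Learning with Partial Feedback:** Lakkaraju et al. [LKL+17] study evaluation from selectively labeled data, and Kallus and Zhou [KZ18] study the unfairness that such data can conceal.

**Fairness Audit:** The closest work is [DSN+25]. We take from it the cost model, the group-by-group sampling rule, the hard instances for the lower bound, and the view of past approvals as truncated samples. Its MAP oracle extends that of Mahalanabis [Mah11]. Later work considers sequential audits with limited access to model outputs [PSK26].

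**Learning from Truncated Samples:** Projected stochastic gradient descent on the truncated likelihood, analyzed through Carbery–Wright, is due to Daskalakis et al. [DGTZ18]. Lee, Wibisono and Zampetakis [LWZ23] extend it to exponential families. Both start near the true parameter and stay in a region where the truncation set has substantial mass and the objective is strongly convex. Karatapanis, Kontonis and Tzamos [KKT25] obtain polynomial dependence on the inverse mass. Their comparison of the truncated and untruncated likelihoods is the idea behind our Lemma 2. The capped sampler and its description as a mixture appear, for another purpose, in Bauer and Mnih [BM19]. The recursion in Lemma 3 is standard [NJLS09]. For Gaussians and unknown truncation sets, see [VW26].

**General Notations.** Norms of vectors are Euclidean, logarithms are natural, and $\Pi_\Theta$ is projection onto $\Theta$. We write $a\vee b$ for the maximum, and $\widetilde O$ hides logarithmic factors. Sample sizes are rounded up.

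## 2 Problem Formulation

We use the model of [DSN+25]. An individual is a random triple $(X,A,Y)$ consisting of features, a group in a finite set $\mathcal A$, and a label in $\{0,1\}$. A given classifier makes the decision $f=f(X,A)\in\{0,1\}$. Put
$$q_{y|a}=\mathbb P[Y=y\mid A=a]>0,\qquad r_{y,a}=\mathbb P[f=1\mid Y=y,A=a].$$
The equalized odds difference [HPS16] is $\Delta=\max_{y,a,a'}|r_{y,a}-r_{y,a'}|$.

**Definition 1 (Fairness audit).** Let $\gamma\ge0$ and $\varepsilon,\delta\in(0,1)$. An auditor succeeds in the $(\gamma,\varepsilon,\delta)$-audit if, with probability at least $1-\delta$, it answers FAIR when $\Delta\le\gamma$ and UNFAIR when $\Delta>\gamma+\varepsilon$.

**Partial Feedback:** The auditor has a free database of independent past individuals, as large as it needs, with $Y$ recorded only when $f=1$. It also sees $A$ and $f$ for new independent arrivals, and sees everything about those with $f=1$.

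**Cost model:** For an arrival with $f=0$, the features cost $c_{feat}$. The label, with or without the features, costs $c_{feat}+c_{lab}\mathbf 1\{Y=0\}$. The audit cost is the expected total payment.

The *blackbox model* allows any distribution. In the *mixture model*, the law of $X$ given $Y=y$ and $A=a$ is $P_{\theta^*_{y,a}}$, where $P_\theta$ has density
$$p_\theta(x)=h(x)\exp(\theta^\top T(x)-W(\theta)).$$
The unknown parameters $\theta^*_{y,a}$ lie in a known closed convex set $\Theta\subset\mathbb R^d$. Recall that $\nabla W(\theta)=\mathbb E_{P_\theta}T$ and $\nabla^2W(\theta)=\operatorname{Cov}_{P_\theta}(T)$.

The auditor can evaluate $f$ and $T$, sample from $P_\theta$, and project onto $\Theta$. The subroutines `TruncEst` and `SampleGradient` of [DSN+25] need these operations too. In particular, they evaluate $f$ on simulated points.

Each auditor below computes estimates $\widehat r_{y,a}$ and ends with the same test:
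$$\text{answer UNFAIR if and only if }\ \widehat\Delta:=\max_{y,a,a'}|\widehat r_{y,a}-\widehat r_{y,a'}|>\gamma+\varepsilon/2. \tag{1}$$
By the triangle inequality and a union bound, it succeeds provided that
$$\mathbb P\big[|\widehat r_{y,a}-r_{y,a}|>\varepsilon/4\big]\le\frac{\delta}{2|\mathcal A|}\qquad\text{for all }y,a. \tag{2}$$

## 3 Our Results

Define
$$c_a=c_{feat}\,\mathbb P[f=0\mid A=a]+c_{lab}\,\mathbb P[f=0,Y=0\mid A=a],\qquad \Lambda=\sum_{y,a}\frac{c_a}{q_{y|a}}.$$
We begin with the blackbox bounds of [DSN+25] (proofs in Appendix A). The auditors are described in Section 4.

**Theorem 1.** *In the blackbox model, both `Count-Audit` and `RS-Audit` succeed in the $(\gamma,\varepsilon,\delta)$-audit with cost $\tau\Lambda$, where $\tau=O(\varepsilon^{-2}\log(2|\mathcal A|/\delta))$. The expected number of labels bought is $\tau\sum_{y,a}\mathbb P[f=0\mid A=a]/q_{y|a}$.*

**Theorem 2 (Lower Bound).** *Let $\varepsilon\in(0,1/8)$, $\delta\in(0,1)$ and $p,q\in(0,1/3)$. There is a two-group instance, with $q_{1|a}=q$ and $\mathbb P[f=0\mid A=a]=1-(p+q)/2$, on which every successful blackbox $(0,\varepsilon,\delta)$-auditor has*
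$$\mathrm{cost}\ge\frac{\Lambda}{768\,\varepsilon^2}\log\frac1{4\delta}.$$

The factor $\log(1/(4\delta))$ is the one obtained in the original proof. For the mixture model, [DSN+25] make two assumptions.

**Assumption 1 (Structural).** The following hold with known constants, where $0<\kappa\le1$ and $L,\beta\ge1$.

1. $r_{y,a}\ge\alpha>0$ for all $y,a$.
2. For $\theta\in\Theta$, the density $p_\theta$ is log-concave and $\kappa I\preceq\nabla^2W(\theta)\preceq\lambda I$.
3. $W$ is $L$-Lipschitz on $\Theta$, and $\Theta$ contains the ball of radius $1/\beta$ around each $\theta^*_{y,a}$.
4. The coordinates of $T$ are polynomials of degree at most $k$.

**Assumption 2 (Separation).** Let $q_{M,a}$ and $q_{m,a}$ be the larger and the smaller of $q_{0|a},q_{1|a}$. For every $a$,
$$\|\theta^*_{1,a}-\theta^*_{0,a}\|\ge\sqrt{\frac{48(L\vee\beta)\beta+3\lambda}{8\kappa\beta^2}\log\frac{10q_{M,a}}{q_{m,a}\varepsilon}}. \tag{3}$$

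Under both assumptions, their theorem asserts a successful polynomial-time audit with
$$\mathrm{cost}\le\widetilde O\Bigg(\sum_a\Big(\frac{c_{feat}\mathbb P[f=0\mid A=a]}{q_{m,a}\varepsilon^2}+\sum_y\frac{c_{lab}\mathbb P[f=0,Y=0\mid A=a]}{q_{y|a}}\Big)\Bigg). \tag{4}$$
Our main theorem implies this guarantee (proof in Appendix B).

**Theorem 3 (Main).** *In the mixture model under Assumption 1, `Sim-Audit` succeeds in the $(\gamma,\varepsilon,\delta)$-audit with cost $0$. For fixed $k$, it performs a number of operations polynomial in $d$, $L$, $\lambda$, $1/\kappa$, $1/\alpha$, $1/\varepsilon$, $|\mathcal A|$ and $\log(1/\delta)$. With the constants of Assumption 1 fixed, it uses $\widetilde O(d/\varepsilon^2)$ past approvals for each pair $(y,a)$.*

This is the same order of past data as in [DSN+25]. Our last result concerns their own algorithm and is not used elsewhere (proof in Appendix C).

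**Proposition 4.** *Run `Exp-Audit` with any parameter estimator that meets its specification.*

*(a) On some instance satisfying Assumptions 1 and 2, it errs with probability greater than $\delta$.*

*(b) If Assumption 1 holds and the right side of (3) is doubled, it succeeds with cost (4).*

## 4 Fairness Audit under Blackbox Model

The sampling rule $\texttt{Online}(\tau,y,a)$ of [DSN+25] examines only arrivals from group $a$. It buys the label whenever $f=0$, and stops once $\tau$ of these arrivals have $Y=y$. Let $N$ be the number it examines.

`RS-Audit` [DSN+25] takes $\tau=576\varepsilon^{-2}\log(8|\mathcal A|/\delta)$. It also counts the number $N'$ of past records from group $a$ needed to find $\tau$ with $f=1$ and $Y=y$. Its estimate is $\widehat r_{y,a}=N/N'$.

The ratio can be avoided, because the $\tau$ arrivals with $Y=y$ are already a sample from the population that defines $r_{y,a}$. `Count-Audit` takes $\tau=8\varepsilon^{-2}\log(4|\mathcal A|/\delta)$ and lets $\widehat r_{y,a}$ be the fraction of them with $f=1$.

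## 5 Fairness Audit under Mixture Model

Fix $(y,a)$ and write
$$\theta^*=\theta^*_{y,a},\qquad S=\{x:f(x,a)=1\},\qquad r(\theta)=P_\theta(S),\qquad Q_\theta=P_\theta(\cdot\mid S).$$
All the $P_\theta$ have the same null sets, so $r(\theta)>0$. The rate we need is $r_{y,a}=r(\theta^*)$. The past approvals with $Y=y$ and $A=a$ are independent samples from $Q_{\theta^*}$. We therefore fit $\theta^*$ to them and evaluate $r$ by simulation. The parameters $\rho,M,\eta,n$ are set in (5) below.

> **Algorithm 1: `Sim-Audit`**
>
> For each $(y,a)$, let $\widehat r_{y,a}$ be the median of $J=2\lceil4\log(2|\mathcal A|/\delta)\rceil+1$ independent runs of the following procedure.
>
> 1. Choose any $\theta_0\in\Theta$.
> 2. For $t=0,\dots,n-1$:
>    - Take an unused past approval $X_t\sim Q_{\theta^*}$.
>    - Draw up to $M$ points from $P_{\theta_t}$, and let $Z_t$ be the first that lies in $S$. If none does, let $Z_t$ be one further draw from $P_{\theta_t}$.
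>    - Set $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta\,(T(Z_t)-T(X_t))\big)$.
> 3. Draw $\lceil1/\rho\rceil$ points from $P_{\theta_n}$ and output the fraction that lie in $S$.
>
> Answer according to (1).

**Remark 1.** Without the cap $M$, Step 2 is the usual gradient step for the truncated likelihood. That step becomes expensive when $r(\theta_t)$ is small, which is one reason earlier analyses confine the iterates. In that regime the capped sampler usually returns an untruncated point. Lemma 2 shows that such a point still pulls $\theta_t$ toward $\theta^*$ on average, so the iterates may range over all of $\Theta$.

**Remark 2.** Zero cost does not conflict with Theorem 2. In the mixture model, the law of the features on $S$ determines their law off $S$. The guarantee depends on this model being correct.

## 6 Conclusion and Future Work

Under the structural assumption of [DSN+25], past approvals determine the equalized odds difference, and a short gradient argument recovers it efficiently. No separation or purchased data is needed. It would be useful to know how many labels must be bought when the exponential family is only approximately correct.

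## A Appendix for Blackbox Model

### A.1 Proof of Theorem 1

Fix $(y,a)$. The rule `Online` examines $\tau/q_{y|a}$ arrivals in expectation. Each has expected cost $c_a$ and requires a purchase with probability $\mathbb P[f=0\mid A=a]$. Wald's identity gives both formulas.

For `Count-Audit`, the decisions on the $\tau$ arrivals with $Y=y$ are independent $\mathrm{Ber}(r_{y,a})$ variables. Hoeffding's inequality bounds the probability in (2) by $2e^{-\tau\varepsilon^2/8}\le\delta/(2|\mathcal A|)$.

For `RS-Audit`, apply Lemma 4 (Appendix D) with $x=\varepsilon/12$. Except with probability $\delta/(2|\mathcal A|)$, both $N$ and $N'$ are within a factor $1\pm x$ of their means. The ratio of these means is $r_{y,a}\le1$, so $|N/N'-r_{y,a}|\le2x/(1-x)<\varepsilon/4$. ∎

The baseline of [DSN+25] examines arrivals from all groups. The same proof gives its bound, with every probability conditional on $A=a$ replaced by its unconditional counterpart and $q_{y|a}$ by $\mathbb P[Y=y,A=a]$.

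### A.2 Proof of Theorem 2

We may assume $\delta<1/4$. Take two equally likely groups, $X\in\{0,1\}$ and $f=X$. In the fair instance $\mathbb P$, both groups have the following law.

| | $Y=1$ | $Y=0$ |
|---|---|---|
| $f=1$ | $q/2$ | $p/2$ |
| $f=0$ | $q/2$ | $1-q-p/2$ |

Obtain $\mathbb P'$ by moving mass $4\varepsilon q$ from $(f,Y)=(0,0)$ to $(0,1)$ in group 1. This changes $r_{1,1}$ from $1/2$ to $1/(2+8\varepsilon)$. Hence $\Delta\ge2\varepsilon/(1+4\varepsilon)>\varepsilon$ under $\mathbb P'$.

The instances differ only in the labels of rejected members of group 1. Put $b=1-(p+q)/2$. These labels are $\mathrm{Ber}(s)$ under $\mathbb P$ and $\mathrm{Ber}(s')$ under $\mathbb P'$, where $s=q/(2b)<1/4$ and $s'=(1+8\varepsilon)s<1/2$. Their chi-squared divergence is
$$\chi=\frac{(s-s')^2}{s'(1-s')}\le128\varepsilon^2s=\frac{64\varepsilon^2q}{b}.$$

Draw these labels in advance on a tape, and answer each request for one with the next entry. All other randomness is independent of the tape and has the same law in both instances. Let $N$ be the number of entries read. Whether an entry is read does not depend on its value, so the cost under $\mathbb P$ is at least $(c_1/b)\,\mathbb EN$. We may therefore assume $\mathbb EN<\infty$.

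Put $m=\lfloor4\mathbb EN\rfloor$, and let $E$ be the event that $N\le m$ and the answer is FAIR. Correctness and Markov's inequality give $\mathbb P(E)\ge1-\delta-\frac14\ge\frac12$ and $\mathbb P'(E)\le\delta$.

The event $E$ depends on the tape only through its first $m$ entries. Their likelihood ratio has second moment $(1+\chi)^m$ under $\mathbb P'$. By Cauchy–Schwarz,
$$\tfrac14\le\mathbb P(E)^2\le\mathbb P'(E)(1+\chi)^m\le\delta\,e^{4\chi\mathbb EN}.$$
Thus the cost is at least $c_1\log(1/(4\delta))/(256q\varepsilon^2)$. Finally, $\Lambda=2c_1\big(\frac1q+\frac1{1-q}\big)\le3c_1/q$. ∎

## B Appendix for Mixture Model

We use the following form of [CW01, Theorem 8].

**Fact (Carbery–Wright).** *There is an absolute constant $C\ge1$ with the following property. For every log-concave probability measure $\nu$ on a Euclidean space, every real polynomial $g$ of degree at most $k$, and every $t>0$,*
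$$\nu(|g|\le t)\,\|g\|_{L^2(\nu)}^{1/k}\le Ck\,t^{1/k}.$$

The parameters of Algorithm 1 are
$$\begin{gathered}
\rho=\frac{\varepsilon^2}{64(1+\lambda)},\qquad B=\frac{2L}{\kappa},\qquad \mu=\frac16\min\Big\{\kappa\Big(\frac{\alpha}{2Ck}\Big)^{2k},\frac1{B^2}\Big\},\qquad M=\Big\lceil\frac1\alpha\log\frac1{\alpha\mu\rho}\Big\rceil,\\
G=2\Big(M+1+\frac1\alpha\Big)(L^2+d\lambda),\qquad \eta=\frac{\mu\rho}{G},\qquad n=\Big\lceil\frac{\log(B^2/\rho)}{2\eta\mu}\Big\rceil.
\end{gathered}\tag{5}$$

### B.1 Proof of Theorem 3

The algorithm buys nothing, so its cost is zero. Each run uses $n$ past approvals and at most $n(M+1)+\lceil1/\rho\rceil$ simulated points. The stated resource bounds follow from (5).

For correctness, fix $(y,a)$ and use the notation of Section 5. Differentiating under the integral gives, for every unit vector $e$,
$$|e^\top\nabla r(\theta)|=|\operatorname{Cov}_{P_\theta}(\mathbf 1_S,e^\top T)|\le\sqrt\lambda/2.$$
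So $r$ is $(\sqrt\lambda/2)$-Lipschitz on the convex set $\Theta$. Lemma 3 below gives $\mathbb E\|\theta_n-\theta^*\|^2\le3\rho$. Given $\theta_n$, the output $\bar r$ of one run has mean $r(\theta_n)$ and variance at most $\rho/4$. Therefore
$$\mathbb E\big(\bar r-r(\theta^*)\big)^2\le\frac\rho4+\frac{3\lambda\rho}4\le\frac{\varepsilon^2}{64}.$$
By Markov's inequality, a run errs by more than $\varepsilon/4$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le\delta/(2|\mathcal A|)$. This is (2). ∎

### B.2 Parameter Estimation from Truncated Samples

Since $W$ is $L$-Lipschitz on a convex set with nonempty interior, $\|\nabla W\|\le L$ on $\Theta$. Also $\kappa\|\theta-\theta'\|\le\|\nabla W(\theta)-\nabla W(\theta')\|$. Hence, for $\theta\in\Theta$,
$$\|\theta-\theta^*\|\le B,\qquad \mathbb E_{P_\theta}\|T\|^2=\|\nabla W(\theta)\|^2+\operatorname{tr}\nabla^2W(\theta)\le L^2+d\lambda. \tag{6}$$

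For the next two lemmas, fix $\theta\in\Theta$ and put
$$v=\theta-\theta^*,\qquad \ell=\log\frac{r(\theta)}{r(\theta^*)},\qquad g=v^\top T-W(\theta)+W(\theta^*)-\ell.$$
Then $g$ is a polynomial of degree at most $k$. It equals $\log(dQ_\theta/dQ_{\theta^*})$ on $S$, and $g+\ell=\log(dP_\theta/dP_{\theta^*})$. Let
$$K=\mathrm{KL}(Q_{\theta^*}\|Q_\theta)=-\mathbb E_{Q_{\theta^*}}g.$$

**Lemma 1.** $K\ge\mu\|v\|^2$.

*Proof.* If $K\ge1/6$, this follows from $\|v\|\le B$. Otherwise take any $t$ with $\sqrt{6K}<t\le1$. Since $\mathbb E_{Q_{\theta^*}}e^g=1$,
$$K=\mathbb E_{Q_{\theta^*}}[e^g-1-g].$$
The integrand is nonnegative, and is at least $t^2/3$ where $|g|\ge t$. So $Q_{\theta^*}(|g|\ge t)\le3K/t^2\le1/2$, and hence $P_{\theta^*}(|g|\le t)\ge\alpha/2$. Carbery–Wright now gives
$$\kappa\|v\|^2\le\operatorname{Var}_{P_{\theta^*}}(g)\le\|g\|^2_{L^2(P_{\theta^*})}\le(2Ck/\alpha)^{2k}\,t^2.$$
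Let $t^2$ decrease to $6K$. ∎

**Lemma 2.** *Let $X\sim Q_{\theta^*}$, and let $Z$ be the output of the capped sampler at $\theta$. Then*
$$\mathbb E\,v^\top(T(Z)-T(X))\ge K-\mu\rho,\qquad \mathbb E\|T(Z)-T(X)\|^2\le G.$$

*Proof.* The law of $Z$ is $(1-w)Q_\theta+wP_\theta$, where $w=(1-r(\theta))^M$. KL divergences are nonnegative, so $\mathbb E_{Q_\theta}g\ge0$ and $\mathbb E_{P_\theta}g\ge-\ell$. Therefore
$$\mathbb E\,v^\top(T(Z)-T(X))=\mathbb Eg(Z)-\mathbb Eg(X)\ge K-w\ell.$$
If $r(\theta)\le\alpha$, then $\ell\le0$. Otherwise $w\ell\le e^{-\alpha M}\log(1/\alpha)\le\mu\rho$. This proves the first bound.

The point $Z$ is one of $M+1$ draws from $P_\theta$, so $\mathbb E\|T(Z)\|^2\le(M+1)(L^2+d\lambda)$ by (6). Since $Q_{\theta^*}\le P_{\theta^*}/\alpha$, we also have $\mathbb E\|T(X)\|^2\le(L^2+d\lambda)/\alpha$. The second bound follows from $\|z-x\|^2\le2\|z\|^2+2\|x\|^2$. ∎

**Lemma 3.** *For every starting point $\theta_0\in\Theta$, we have $\mathbb E\|\theta_n-\theta^*\|^2\le3\rho$.*

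*Proof.* Put $u_t=\mathbb E\|\theta_t-\theta^*\|^2$. Projection onto $\Theta$ does not increase the distance to $\theta^*$. Expand the square and apply Lemmas 1 and 2 conditionally on $\theta_t$:
$$u_{t+1}\le u_t-2\eta(\mu u_t-\mu\rho)+\eta^2G=(1-2\eta\mu)u_t+3\eta\mu\rho.$$
Since $0<2\eta\mu<1$ and $u_0\le B^2$, iteration gives $u_n\le e^{-2\eta\mu n}B^2+\frac32\rho\le3\rho$. ∎

This completes the proof of the main theorem.

## C Discussion on `Exp-Audit`

Put $\delta'=\delta/(14|\mathcal A|)$. For each group $a$, the algorithm of [DSN+25] proceeds as follows. We suppress $a$ from the notation.

1. It computes $\widehat\theta_y\in\Theta$ from past data. The specification is that $\|\widehat\theta_y-\theta^*_y\|\le\varepsilon/(2\beta)$ with probability at least $1-\delta'$.
2. It runs `Online` with $\tau'=400\log(1/\delta')$ and sets $\widetilde q_y=\tau'/N$.
3. It estimates $\mathbb P[f=1,Y=y\mid A=a]$ from past data by $\widehat p_y=\tau/N'$, with $\tau=576\varepsilon^{-2}\log(1/\delta')$.
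4. It observes $R=3430\log(12|\mathcal A|/\delta)/(\varepsilon^2\min_y\widetilde q_y)$ new feature vectors and gives each $x$ the proxy label maximizing $\widetilde q_y\,p_{\widehat\theta_y}(x)$. Let $\widehat q_y$ be the frequency of proxy label $y$.

It then applies (1) with $\widehat r_y=\widehat p_y/\widehat q_y$.

**Proof of Proposition 4(a).** Take $\gamma=0$, $\delta=1/10$ and $f\equiv1$, so that $\Delta=0$. There are two identical groups, in which $Y\sim\mathrm{Ber}(1/2)$ and $X\mid Y\sim\mathcal N((2Y-1)s,1)$, where $4s^2=7\log(10/\varepsilon)$. Both assumptions hold with
$$T(x)=x,\qquad\Theta=[-s-1,s+1],\qquad L=\beta=s+1,\qquad\kappa=\alpha=1,\qquad\lambda=2.$$

Let $\varepsilon\to0$, and put $\zeta_a=\log(\widetilde q_{0|a}/\widetilde q_{1|a})$. The law of $(\zeta_0,\zeta_1)$ does not depend on $\varepsilon$. The four counts in Step 2 are independent and have no atom of mass above $1/2$, so $\mathbb P[\zeta_0\ne\zeta_1]\ge1/2$.

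When Step 1 succeeds, the proxy label in group $a$ switches at the threshold
$$\frac{\widehat\theta_0+\widehat\theta_1}{2}+\frac{\zeta_a}{\widehat\theta_1-\widehat\theta_0}=\frac{\zeta_a}{2s}+O_{\mathbb P}(\varepsilon).$$
Let $\varphi$ be the standard normal density. The density of $X$ is $\varphi(s)e^{-x^2/2}\cosh(sx)$, which is at least $\varphi(s)/2=\Omega(\varepsilon^{7/8})$ on $[-1,1]$. So when $\zeta_0\ne\zeta_1$, the two groups' probabilities of proxy label 1 differ by $\Omega(|\zeta_0-\zeta_1|\,\varepsilon^{7/8}/s)$. This is of larger order than $\varepsilon$.

The sampling errors in $\widehat p_y$ and $\widehat q_y$ are $O_{\mathbb P}(\varepsilon)$, and both estimates tend to $1/2$. The probability of answering UNFAIR therefore has lower limit at least $1/2-\delta>\delta$. ∎

The discrepancy with [DSN+25] comes from constants. The proof of the Taylor lemma in their Appendix B.3 yields the coefficient $1/16$, whereas $1/8$ is used in the MAP estimate. A further factor of 2 enters when the separation is substituted. The next proof is their MAP argument, shortened and with these constants corrected.

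**Proof of Proposition 4(b).** By Lemma 4, Steps 1–3 fail with probability at most $5\delta'$ for each $(y,a)$. Here success of Steps 2 and 3 means $q_y/\widetilde q_y\in[0.9,1.1]$ and $q_yr_y/\widehat p_y\in[1-\frac\varepsilon{12},1+\frac\varepsilon{12}]$. Condition on successful outcomes.

Put $H=(L\vee\beta)/\beta\ge1$ and $\sigma=\log(10q_M/(q_m\varepsilon))\ge\log10$. Fix $y$, and write $\theta=\widehat\theta_y$, $\theta'=\widehat\theta_{1-y}$ and $\theta^*=\theta^*_y$. The doubled separation gives
$$\|\theta-\theta'\|\ge\sqrt{24H\sigma/\kappa}-1\ge4.2\sqrt{H\sigma/\kappa}.$$
The point $\theta^*+(\theta'-\theta)/2$ lies in $\Theta$, being the midpoint of $2\theta^*-\theta$ and $\theta'$. Applying the Lipschitz bound twice and then strong convexity,
$$\begin{aligned}
\log\mathbb E_{P_{\theta^*}}\sqrt{p_{\theta'}/p_\theta}
&=W\big(\theta^*+\tfrac{\theta'-\theta}2\big)-W(\theta^*)+\tfrac{W(\theta)-W(\theta')}2\\
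&\le\tfrac{L\varepsilon}\beta+W\big(\tfrac{\theta+\theta'}2\big)-\tfrac{W(\theta)+W(\theta')}2\\
&\le H-\tfrac\kappa8\|\theta-\theta'\|^2\le-\tfrac74\sigma.
\end{aligned}$$
By Markov's inequality, the probability of true label $y$ and proxy label $1-y$ is at most
$$q_y\sqrt{\widetilde q_{1-y}/\widetilde q_y}\;e^{-7\sigma/4}\le\sqrt{11/9}\;q_M\,10^{-3/4}e^{-\sigma}\le\varepsilon q_m/36.$$

Thus $\widehat q_y$ has mean within a factor $1\pm\varepsilon/36$ of $q_y$. Also $R\ge3087\log(12|\mathcal A|/\delta)/(q_m\varepsilon^2)$. By the multiplicative Chernoff bound, $\widehat q_y$ is within a factor $1\pm\varepsilon/12$ of its mean except with probability $\delta'$. In that case $|\widehat q_y/q_y-1|\le\varepsilon/8$, and
$$|\widehat r_y-r_y|\le\frac1{(1-\varepsilon/12)(1-\varepsilon/8)}-1\le\frac\varepsilon4.$$
The total failure probability for $(y,a)$ is at most $6\delta'$, which gives (2).

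Step 2 costs $\tau'\Lambda$. Step 4 costs $c_{feat}\mathbb P[f=0\mid A=a]\,\mathbb ER$ in group $a$, and $\mathbb E[1/\min_y\widetilde q_y]\le\sum_y1/q_y\le2/q_m$. Summing gives (4). ∎

## D Concentration Lemma

The following bound and its proof follow Janson [Jan18]. We need it only for the original algorithms of [DSN+25].

**Lemma 4.** *Let $N$ be the number of independent $\mathrm{Ber}(q)$ trials needed for $\tau$ successes. For $0<x\le1$,*
$$\mathbb P\big[|qN/\tau-1|\ge x\big]\le2e^{-\tau x^2/4}.$$

*Proof.* For $|s|\le1/2$,
$$\mathbb Ee^{sqN}=\Big(\frac q{e^{-sq}-1+q}\Big)^\tau\le(1-s)^{-\tau}\le e^{\tau(s+s^2)}.$$
Apply Markov's inequality with $s=\pm x/2$. ∎
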